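# The Memory Requirements of Multistart Algorithms with Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Single Linkage and its non-monotonic version detect every local minimum with finitely many local searches, but they store an ever growing sample. We study how much memory is needed by a rule which sees only uniformly sampled points of $[0,1]^d$, $d\ge2$, their values, the iteration counter and the minima already detected. For Lipschitz functions with finitely many minimum sets, each attracting the local searches started near it, one bit is enough, and it cannot be dispensed with. The saving is paid for in samples. For $L$-Lipschitz functions with values in $[0,L]$ and descent local searches, $s\gtrsim\log(L/h)$ bits and about $(L/h)^{d-1}r^{-1}(1+r^{-d}/s)$ samples suffice, with high probability, to find a minimum in every well of radius $r\le1/8$ and depth $h\le Lr$ without finding any minimum twice. If $Lr/h\ge300\log(1/r)$, this number is optimal up to logarithms and a factor $C^d$, unless the rule starts of the order of $(16r)^{-d}$ local searches on a function with a single minimum.

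**Key words:** Multistart algorithms, Multilevel single linkage, Minimum sets, Memory, Lower bounds.

## 1. Multistart algorithms and their memory

Consider the problem

$$\min_{x\in X}f(x),\qquad X=[0,1]^d,\quad d\ge2 .$$

A Multistart algorithm draws independent uniform points $x_1,x_2,\dots$ from $X$, evaluates $f$ at them, and uses a selection rule to decide where a local search procedure $LS$ is started. The rule should neither overlook a minimum nor find the same minimum again. In the terminology of Locatelli [11], a repeated detection is an *Error II*, and the standard guarantees are the following.

**Property I.** With probability one, each minimum is eventually detected.

**Property II.** In an infinite run, the expected number of local searches is finite.

Rinnooy Kan and Timmer [14] obtained guarantees of this kind for Multilevel Single Linkage (MLSL) on smooth functions. Locatelli [11] extended them to Lipschitz functions with non-isolated minima. His algorithm, NM MLSL, links a new point to a known minimum through a sequence of sampled points along which small ascents are allowed. Later rules include Random Linkage [12] and versions of MLSL for parallel [10] and noisy [8] evaluations. Deep minima of a Lipschitz function can also be recovered from a sample by topological persistence [5].

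All these methods compare sampled points with each other, and the number of points they store grows without bound. It is observed in [11] that a better selection generally costs more effort, and that NM MLSL needs more of it than MLSL. This raises a basic question: how much of its sample does a Multistart algorithm have to remember? To our knowledge, neither a rule with bounded memory and Properties I and II nor a lower bound on the memory was known.

We do not charge for the iteration counter or for the list of detected minima. Under the assumptions of Section 2 we prove the following.

- One bit of memory gives Properties I and II for all Lipschitz functions with finitely many minimum sets, without knowledge of the Lipschitz constant (Theorem 1). With no memory this is impossible (Proposition 1).
- With $s\gtrsim\log(L/h)$ bits, the number of samples needed to find a minimum in every well of radius $r\le1/8$ and depth $h$, without wasting local searches, is

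$$T_0\Big(1+\frac{r^{-d}}{s}\Big),\qquad T_0=\frac1r\Big(\frac Lh\Big)^{d-1},\tag{1}$$

  up to logarithms and a factor $C^d$. The upper bound is Theorem 2. The lower bound, which requires $Lr/h\ge300\log(1/r)$, is Theorem 4 and is the main result.
- For minima of depth $h$ and arbitrary shape, $O(\log N)$ bits and a number of samples polynomial in $N=\lceil5L/h\rceil^d$ suffice (Theorem 3).

Thus about $r^{-d}$ bits are necessary and sufficient for the fastest detection. Up to logarithms this amount does not depend on the ratio $Lr/h$, which measures how ill-conditioned the well is. Below it, samples and memory are exchanged in inverse proportion.

Several ideas are borrowed. Finite memory with a free clock goes back to Cover [6], and testing connectivity by a random walk to Aleliunas et al. [1]. The lower bound uses the combination of mutual information and Hellinger distance developed in [2, 3]. The closest lower bounds we know are those of Raz and Zhan [13] and Dinur [7], for Boolean functions whose input bits are shown at random positions. The particular difficulty here is that creating a second minimum produces observations which were impossible before. Step 3 of the proof of Theorem 4 deals with it.

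Section 2 gives the assumptions and the model, Section 3 the algorithms, and Section 4 their analysis and the lower bounds.

## 2. The assumptions and the model

Distances, diameters and Lipschitz constants refer to the maximum norm $\|\cdot\|$. We use the following notation:

- $m(\cdot)$ is the Lebesgue measure;
- $S^*$ is the set of points returned so far by $LS$, together with their values;
- $\mathcal F_L$ is the class of $L$-Lipschitz functions from $X$ to $[0,L]$;
- $c$ and $C$, when they denote constants, are positive and absolute.

The restriction on the range in $\mathcal F_L$ only fixes an additive constant.

DEFINITION 1. *A minimum set is a connected component of a set $\{f\le t\}$ on which $f\equiv t$. It is detected when it contains a point of $S^*$.*

The procedure $LS$ is a measurable map which returns a point of a minimum set.

ASSUMPTION 1.

*a. $f$ is Lipschitz with constant $L\ge1$;*

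*b. $f$ has a finite number $M$ of minimum sets;*

*c. each minimum set $A$ has a neighbourhood which $LS$ maps into $A$.*

Point c is Assumption 3 of [11]. Nothing is required of saddles or maxima. For quantitative results we use a weak form of the descent condition of [14].

ASSUMPTION 2. *$LS(x)$ belongs to the component of $\{f\le f(x)\}$ which contains $x$.*

The second part of the next lemma shows that, under Assumption 1, our minimum sets are minimum sets in the sense of [11].

LEMMA 1. *Let $f$ be continuous.*

1. *Every component of a set $\{f\le t\}$ contains a minimum set, and contains every minimum set that it meets.*
2. *If there are finitely many minimum sets and $A$ is one of them, then $f>f(A)$ at all points outside $A$ and close enough to $A$.*

*Proof.* See Appendix A. □

DEFINITION 2. *An $s$-bit rule carries one of at most $2^s$ memory states from each iteration to the next. At iteration $k$ it chooses the new state and a finite set of starting points for $LS$. These are arbitrary measurable functions of the old state, of $k$, $x_k$, $f(x_k)$ and $S^*$, and of a random seed independent of the sample.*

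Computation within an iteration is free, but the rule cannot evaluate $f$ at points of its own choice. Our algorithms use no seed and start $LS$ only from $x_k$.

DEFINITION 3. *A pair $(c,z)\in X\times\mathbb R$ is an $(r,h)$-well if*

1. *$f(x)\ge z+h$ for all $x\in X$ with $r\le\|x-c\|\le2r$;*
2. *$\{x\in X:\|x-c\|<r,\ f(x)\le z\}$ contains a compact connected set of diameter at least $r/2$.*

*The well is resolved when some $y\in S^*$ satisfies $\|y-c\|<r$ and $f(y)<z+h$.*

For instance, let $f$ be convex within distance $2r$ of a local minimizer $c$, and suppose that $2h:=\min_{\|x-c\|=r}f(x)-f(c)$ is positive. Then $(c,f(c)+h)$ is an $(r,h)$-well. For the second condition, take the first half of the segment from $c$ to the best point at distance $r$. Narrow valleys and non-isolated minimizers are therefore covered.

## 3. The new algorithms

Each algorithm runs in stages whose lengths are fixed in advance, so the current stage and phase are determined by $k$.

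### 3.1. THE ONE-BIT RULE

Number as $0,1,2,\dots$ all triples $(D,z,h)$ in which $D\subseteq X$ is a nonempty finite union of closed cubes with rational vertices, and $z$ and $h\in(0,1)$ are rational. Stage $i\ge1$ uses triple $j$, where $2^j$ is the largest power of two dividing $i$. Each triple therefore recurs periodically. Put $n_i=\lceil(2^i/h)^d\rceil$.

**Initialization.** Set the bit to 0.

**Watching phase** ($n_i$ iterations). Set the bit to 1 if $h\le\operatorname{dist}(x_k,D)\le3h$ and $f(x_k)<z+h$.

**Selection phase** ($n_i$ iterations). Start $LS$ from $x_k$ and set the bit to 1 if all of the following hold:

- the bit is 0;
- $x_k\in D$ and $f(x_k)\le z$;
- no $y\in S^*$ has $\operatorname{dist}(y,D)<2h$ and $f(y)\le z$.

This rule is very slow. Its purpose is to identify the least memory compatible with Properties I and II.

### 3.2. THE SHELL RULE

The parameters are $L,r,h,s$ and a failure probability $\delta$. Take a grid $\mathcal C\subset X$ of $\lceil4/r\rceil^d$ points such that every point of $X$ is within $r/8$ of one of them. For $p\in\mathcal C$ define the subsets of $X$

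$$I_p=\{\|x-p\|<\tfrac98r\},\qquad O_p=\{\|x-p\|<\tfrac{15}8r\},\qquad R_p=O_p\setminus I_p .$$

Put

$$\ell=\lceil\log_2(8L/h+2)\rceil,\qquad v_1=\frac r2\Big(\frac h{8L}\Big)^{d-1},\qquad n=\Big\lceil\frac1{v_1}\log\frac{2|\mathcal C|}\delta\Big\rceil .$$

Split $\mathcal C$ into as few groups of at most $\lfloor s/\ell\rfloor$ points as possible. There is one stage for each group.

**Watching phase** ($n$ iterations). For each $p$ in the group, keep the least value $\mu_p$ observed in $R_p$, rounded down to a multiple of $h/8$. This takes $\ell$ bits, including a symbol for "undefined".

**Selection phase** ($n$ iterations). Start $LS$ from $x_k$ if, for some $p$ in the group with $\mu_p$ defined,

- $x_k\in I_p$ and $f(x_k)\le\mu_p-h/4$;
- no $y\in S^*\cap O_p$ has $f(y)\le f(x_k)$.

### 3.3. THE WALKING RULE

NM MLSL searches a stored sample for a non-monotonic sequence leading to $S^*$. The next rule builds a similar sequence out of the points as they arrive. Its parameters are $L,h,\delta$.

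Divide $X$ into $N=\lceil5L/h\rceil^d$ equal closed cubic cells, and call two cells adjacent if they intersect. Put $J=\lceil\log_2(3N/\delta)\rceil$. There is one stage for each cell $Q$.

**Initialization** ($NJ$ iterations). At the first sampled point $x\in Q$, store the multiple $\theta$ of $h/5$ with $f(x)+2h/5<\theta\le f(x)+3h/5$. If there is no such point, do nothing in this stage.

**Walking phase** ($J$ rounds of $2N^3$ iterations). Each round begins with $Q$ as the current cell. Whenever $x_k$ falls in a cell adjacent to the current one and $f(x_k)<\theta$, that cell becomes current. Raise a flag if the current cell ever contains a point of $S^*$.

**Selection phase** ($NJ$ iterations). If the flag was not raised in this stage, start $LS$ from the first point sampled in $Q$.

## 4. The theoretical properties

### 4.1. DETECTION OF THE MINIMUM SETS WITH ONE BIT

THEOREM 1. *Under Assumption 1, the One-bit rule has Properties I and II. If Assumption 2 also holds, the expected number of local searches is at most $M+\log_2L+2$.*

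*Proof.* Let $A$ be a minimum set. By Lemma 1 and Assumption 1, there is $\epsilon>0$ such that the closed $\epsilon$-neighbourhood of $A$ meets no other minimum set, is mapped into $A$ by $LS$, and has $f>f(A)$ outside $A$. Choose a triple with $h\le\epsilon/6$, $z>f(A)$,

$$\{\operatorname{dist}(\cdot,A)\le\epsilon/4\}\subseteq D\subseteq\{\operatorname{dist}(\cdot,A)\le\epsilon/2\},$$

and $f\ge z+h$ on $\{\epsilon/4\le\operatorname{dist}(\cdot,A)\le\epsilon\}$.

In a stage using this triple, the bit is still 0 after the watching phase. If $A$ is undetected, no point of $S^*$ is within $2h$ of $D$. So $A$ is detected as soon as a point of the selection phase falls in $D\cap\{f\le z\}$, a set of positive measure. Since the triple recurs periodically, the number of stages before $A$ is detected has finite expectation. This proves Property I.

Call a stage *leaky* if some component of $\{f\le z\}$ meets both $D$ and $\{\operatorname{dist}(\cdot,D)\ge2h\}$. Such a component contains a point $y$ at distance exactly $2h$ from $D$. Any point of the watching phase within $h/(2L)$ of $y$ sets the bit to 1, and these points have measure at least $(h/2L)^d$. A stage starts at most one search. Hence the expected number of searches in leaky stages is at most

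$$\sum_{i\ge1}\exp\big(-(2^{i-1}/L)^d\big)\le\log_2L+2 .\tag{2}$$

Now suppose that a search is started from $x_k$ in a stage which is not leaky. The component of $\{f\le z\}$ containing $x_k$ lies in $\{\operatorname{dist}(\cdot,D)<2h\}$, so by the selection rule it contains no point of $S^*$. By Lemma 1 it contains a minimum set, and all the minimum sets that it meets are undetected.

Such searches therefore cease once all minimum sets are detected, which with (2) gives Property II. Under Assumption 2 each of them detects a new minimum set, so there are at most $M$ of them. □

### 4.2. NUMBER OF SAMPLED POINTS

LEMMA 2. *Let $E\subseteq X$ be compact and connected, with diameter at least $\lambda$, and let $0<a\le1$. Then $m\{x\in X:\operatorname{dist}(x,E)\le a\}\ge\lambda a^{d-1}$.*

*Proof.* See Appendix A. □

THEOREM 2. *Let $r\le1/8$, $0<h\le Lr$, $0<\delta<1$ and $s\ge\ell$. Let $f\in\mathcal F_L$ and let Assumption 2 hold. The Shell rule uses $s$ bits and ends after*

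$$T\le C^d\,T_0\Big(1+\frac{\ell\,r^{-d}}s\Big)\log\frac1{r\delta}$$

*iterations, with $T_0$ as in (1). With probability at least $1-\delta$, it resolves every $(r,h)$-well and makes no Error II.*

*Proof.* The number of iterations is $2n\lceil|\mathcal C|/\lfloor s/\ell\rfloor\rceil$, which satisfies the stated bound. Fix $p\in\mathcal C$ and put $a=h/(8L)\le r/8$.

*No Error II.* Let $t_p$ be the infimum, over all paths in $X$ from $I_p$ to $X\setminus O_p$, of the maximum of $f$ along the path. Take such a path on which $f<t_p+h/8$. It has a subpath of diameter at least $r/2$ inside $\{\frac{10}8r\le\|x-p\|\le\frac{14}8r\}$. The $a$-neighbourhood of this subpath lies in $R_p$, has measure at least $v_1$ by Lemma 2, and has $f<t_p+h/4$. Thus, except with probability $e^{-nv_1}$, the value $\mu_p$ is defined and

$$\mu_p<t_p+h/4 .\tag{3}$$

Assume (3), and suppose that $p$ causes a search from $x_k$. Then $f(x_k)<t_p$. Components of the relatively open set $\{f<t_p\}$ are path connected, so the component of $\{f\le f(x_k)\}$ containing $x_k$ lies in $O_p$. The search therefore returns a point of a minimum set $A\subseteq O_p$ with $f(A)\le f(x_k)$. By the second selection condition, $A$ was undetected.

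*Resolution.* Consider the wells $(c,z)$ with $\|c-p\|\le r/8$, if there are any. Each of them satisfies

$$\{\|x-c\|<r\}\subseteq I_p,\qquad R_p\subseteq\{r\le\|x-c\|\le2r\},\qquad O_p\subseteq\{\|x-c\|\le2r\}.\tag{4}$$

Let $z_*$ be the infimum of their levels, and choose one with level below $z_*+h/8$. On the $a$-neighbourhood of its connected set we have $f<z_*+h/4$. By the first condition of Definition 3 and (4), this neighbourhood lies in $I_p$. Its measure is at least $v_1$. Except with probability $e^{-nv_1}$, some point $x_k$ of the selection phase falls in it.

For any of the wells under consideration, (4) gives $\mu_p\ge z+7h/8$. Hence

$$f(x_k)<z+h/4\le\mu_p-h/4 .$$

Either $S^*\cap O_p$ already contains a point with value at most $f(x_k)$, or a search is started and supplies one. That point has value below $z+h$, so by (4) its distance from $c$ is less than $r$. All these wells are therefore resolved.

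The total failure probability is at most $2|\mathcal C|e^{-nv_1}\le\delta$. □

Definition 3 requires the barrier around a minimum to contain a cubic shell. The next result has no such requirement.

THEOREM 3. *Let $0<h\le L$ and $0<\delta<1$. Let $f\in\mathcal F_L$ and let Assumption 2 hold. The Walking rule uses $O(\log N)$ bits and $O(N^4\log(N/\delta))$ iterations. With probability at least $1-\delta$, it makes no Error II and, for every $y\in X$, the final set $S^*$ meets the component of $\{f<f(y)+h\}$ containing $y$.*

*Proof.* The rule stores a cell, one of $O(L/h)$ values of $\theta$, and a bounded number of flags. The count of iterations is immediate.

Consider the stage of a cell $Q$. The first and last phases each fail to sample $Q$ with probability at most $e^{-J}\le\delta/(3N)$. Suppose that neither fails. On any cell, $f$ varies by at most $h/5$.

Let $y\in Q$. Then $\theta\le f(y)+4h/5$. The cells visited by the walk form a connected set which contains $Q$ and on which $f<\theta+h/5\le f(y)+h$. If the flag is raised, this set meets $S^*$. Otherwise a search is started in $Q$, and by Assumption 2 it returns a point of the required component.

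Call a cell *full* if $f<\theta$ throughout it. For $x'\in Q$, every cell meeting $\{f\le f(x')\}$ is full. By Lemma 1 and Assumption 2, an Error II is thus possible only if a chain of adjacent full cells joins $Q$ to a cell containing a point of $S^*$. Whether such a chain exists is determined before the walking phase. Suppose that it does.

Put $w(Q')=m(Q'\cap\{f<\theta\})$. In one iteration the walk moves from $Q'$ to a different adjacent cell $Q''$ with probability $w(Q'')$. It is therefore reversible, with conductances $w(Q')w(Q'')$ and total weight $\sum w(Q')\le1$.

The expected commute time between two states of a reversible chain equals the total weight times the effective resistance between them [4]. The chain of full cells has fewer than $N$ edges, each of resistance $N^2$. The expected time to reach its end is thus at most $N^3$. Each round raises the flag with probability at least $1/2$, and all rounds fail with probability at most $2^{-J}\le\delta/(3N)$. Summing the three failure probabilities over the $N$ stages completes the proof. □

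### 4.3. LOWER BOUNDS

The difficult functions consist of many craters standing on a slightly tilted plane. Each crater has $g$ gates, and it contains a minimum exactly when all of them are closed. In the lemma, $\sigma_j$ is the open gate of crater $j$, and $\sigma_j=0$ means that none is open.

LEMMA 3. *Let $r\le1/8$ and $Lr/h\ge300\log(1/r)$. Put $B=\lfloor1/(8r)\rfloor^d$ and $g=\lceil6d\log(1/r)\rceil$. There are disjoint cubes $X_1,\dots,X_B\subset X$ with centres $c_j$, disjoint sets $G_{j,1},\dots,G_{j,g}\subset X_j$ of a common measure $v\le54^d/T_0$, and functions $f_\sigma\in\mathcal F_L$, $\sigma\in\{0,\dots,g\}^B$, with the following properties.*

1. *$f_\sigma(0)=0$, and changing $\sigma_j$ from $0$ to $a$ changes $f_\sigma$ only on $G_{j,a}$.*
2. *The local minimizers of $f_\sigma$, which are also its minimum sets, are the origin and the points $c_j$ with $\sigma_j=0$. From every point, a path along which $f_\sigma$ is nonincreasing leads to one of them.*
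3. *If $\sigma_j=0$, then $c_j$ is the centre of an $(r,h)$-well, and no nonincreasing path leads to $c_j$ from outside $X_j$.*

*Proof.* See Appendix B. □

In the rest of this section, $LS$ is *any* procedure which, on these functions, reaches its output along a nonincreasing path. Such procedures exist by property 2, and on these functions they satisfy Assumptions 1c and 2.

PROPOSITION 1. *No $0$-bit rule which starts searches only from the current point $x_k$ has Properties I and II on all functions satisfying Assumption 1.*

*Proof.* Suppose that such a rule exists. Use Lemma 3 with $r=1/16$, $L=1$ and $h$ small. Let $\sigma=(1,\dots,1)$, and let $f^{j,a}$ be the function obtained by replacing $\sigma_j$ with $a$. Fix the seed, outside a null set. Let $p_k(f)$ be the measure of the set of points accepted as starting points at iteration $k$ when $S^*=\{0\}$.

For $a\ge1$, the origin is almost surely detected on $f^{j,a}$, and finitely many searches follow. The second Borel–Cantelli lemma gives $\sum_kp_k(f^{j,a})<\infty$. At every point, $f^{j,0}$ agrees with $f^{j,1}$ or with $f^{j,2}$. Hence $\sum_kp_k(f^{j,0})<\infty$.

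Let $k_0$ be the first iteration at which, for $f_\sigma$ and $S^*=\emptyset$, the accepted points have positive measure. Choose $j\in\{1,2\}$ so that those outside $X_j$ have positive measure. On $f^{j,0}$, with positive probability, the first $k_0$ points fall outside $X_j$ and lead to $S^*=\{0\}$.

The later probabilities of starting a search in $X_j$ are summable, and each is at most $m(X_j)<1$. So with positive probability $c_j$ is never detected. One of the two values of $j$ occurs for a set of seeds of positive probability, which contradicts Property I. □

For probability vectors $p,q$, let $H^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$. We use the following standard facts about the Hellinger distance $H$, the total variation distance TV and the Kullback–Leibler divergence KL: $H$ is a metric, $H^2$ is jointly convex, and

$$H^2\le\mathrm{TV}\le\sqrt2\,H,\qquad 2H^2\le\mathrm{KL}.$$

The next lemma is an elementary case of the Hellinger process bounds of [9].

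LEMMA 4. *Let $P$ and $P'$ be the laws of two finite-state Markov chains $(Y_t)_{t\le K}$ with the same initial state and with transition laws $p_t(y)$ and $p'_t(y)$. Put $Z=\sum_tH^2(p_t(Y_{t-1}),p'_t(Y_{t-1}))$. Then, for $0<\epsilon<1$,*

$$\mathrm{TV}(P,P')\le\sqrt{2\epsilon}+P(Z>\epsilon).$$

*Proof.* See Appendix C. □

THEOREM 4. *Let $r\le1/8$ and $Lr/h\ge300\log(1/r)$, and let $LS$ be as above. Suppose that an $s$-bit rule and an integer $T\ge1$ satisfy the following conditions.*

*a. On every $f\in\mathcal F_L$ with two local minimizers, each $(r,h)$-well is resolved within $T$ iterations with probability at least $1/2$.*

*b. On every $f\in\mathcal F_L$ with one local minimizer, the expected number of searches in the first $T$ iterations is at most $W=10^{-8}(16r)^{-d}$.*

*Then*

$$T\ge c^d\,T_0\left(1+\frac{r^{-d}}{(s+\log2T)\,\log(1/r)}\right).$$

*Proof.* Use the functions of Lemma 3, and stop the rule after $T$ iterations. Note that $B\ge(16r)^{-d}$, so $W\le10^{-8}B$.

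Choose $\sigma$ uniformly in $\{1,\dots,g\}^B$ and $j$ uniformly in $\{1,\dots,B\}$. We write $\langle\cdot\rangle$ for the average over $\sigma$, $j$ and the seed. Let $f^a$ be the function obtained by replacing $\sigma_j$ with $a$.

On $f^a$ with $a\ge1$, every search returns the origin. On $f^0$ the same holds for every search started outside $X_j$. By condition a, a search is started in $X_j$ on $f^0$ with probability at least $1/2$.

The runs on $f^0$ and $f_\sigma$ coincide until a point is sampled in $G_{j,\sigma_j}$ or a search is started in $X_j$. Averaging and using condition b gives $1/2\le Tv+W/B$. Hence

$$T\ge\frac1{4v}.\tag{5}$$

Now put

$$K=\lceil32\,Tgv\rceil,\qquad\Lambda=\log\big(2^{s+1}(T+1)\big)>1,\qquad\eta=\frac{W+K\Lambda}B .$$

We show that $\eta>10^{-7}$. Suppose that $\eta\le10^{-7}$.

*The chains.* Generate the sample from a Poisson process of unit intensity on $X\times(0,\infty)$, reading its points in time order. Consider $K$ consecutive time intervals of length $1/(gv)$, called batches. The mean number of points in them is at least $32T$. By Chebyshev's inequality, they contain at least $T$ points with probability at least $29/30$.

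Run the rule with every output of $LS$ replaced by the origin. Let $Y_t$ consist of the memory state, the set $S^*\subseteq\{0\}$ and the number of iterations performed, at the end of batch $t$. It takes at most $e^\Lambda$ values.

The *view* $V_{t,j}$ is the set of points of batch $t$ lying in $\bigcup_aG_{j,a}$, with their times and function values. Its size is Poisson with mean 1. Measure times from the start of the batch, and let $\nu_a$ be the law of the view under $f^a$, for $0\le a\le g$.

Fix the seed, $j$, and the entries of $\sigma$ other than $\sigma_j$. Let $Q_t(y,V)$ be the law of $Y_t$ given $Y_{t-1}=y$ and view $V$. This kernel does not depend on $a$, because all the $f^a$ agree outside the gates of $X_j$. Let $Q^\dagger_t(y,V)$ be the same law, except that $Y_t$ is replaced by an absorbing state $\dagger$ if a search is started in $X_j$ during the batch.

Let $P_a$ be the law of the chain with transitions $\int Q_t^\dagger(y,V)\,\nu_a(dV)$. Let $P_\emptyset$ be the law of the chain with transitions $Q_t^\dagger(y,\emptyset)$, in which the points falling in the gates of $X_j$ are deleted. Write $P_a(\dagger)$ for the probability of absorption. Up to the first search in $X_j$, replacing the outputs of $LS$ changes nothing. Therefore

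$$\langle P_0(\dagger)\rangle\ge\tfrac12-\tfrac1{30},\qquad\langle P_{\sigma_j}(\dagger)\rangle\le W/B\le\eta.\tag{6}$$

For $0\le a\le g$, define the following function of a path:

$$Z_a=\sum_{t=1}^K\int\phi_t(V)\,\nu_a(dV),\qquad\phi_t(V)=H^2\big(Q_t^\dagger(Y_{t-1},V),\,Q_t^\dagger(Y_{t-1},\emptyset)\big).$$

By convexity, $Z_a$ bounds the quantity $Z$ of Lemma 4 for the pair $P_a,P_\emptyset$.

*Step 1: a typical crater with an open gate has little effect on the state.* Let $a\ge1$ and $y\ne\dagger$. Put $\bar Q=\int Q_t(y,V)\,\nu_a(dV)$ and

$$i_t(y)=\int\mathrm{KL}\big(Q_t(y,V)\,\|\,\bar Q\big)\,\nu_a(dV),\qquad\pi_t(y)=\int Q_t^\dagger(y,V)(\dagger)\,\nu_a(dV).$$

The total variation distance between $Q_t^\dagger(y,V)$ and $Q_t(y,V)$ is $Q_t^\dagger(y,V)(\dagger)$. The triangle inequality for $H$ therefore gives

$$\int H^2\big(Q_t^\dagger(y,V),\bar Q\big)\,\nu_a(dV)\le2\pi_t(y)+i_t(y).$$

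The empty view has probability $1/e$, so $H^2(Q_t^\dagger(y,\emptyset),\bar Q)$ is at most $e$ times the right side. Using the triangle inequality again, the $t$-th term of $Z_a$ is at most

$$2(1+e)\big(2\pi_t(y)+i_t(y)\big)\le16\,\pi_t(y)+8\,i_t(y)$$

when $Y_{t-1}=y$. The term vanishes when $Y_{t-1}=\dagger$.

Absorption only lowers the probability of each state $y\ne\dagger$. Hence

$$E_{P_a}Z_a\le16\,P_a(\dagger)+8\sum_{t=1}^KI(Y_t;V_{t,j}\mid Y_{t-1}),$$

where the conditional mutual information refers to the run on $f^a$ without absorption.

For fixed $\sigma$ and seed, the views $V_{t,1},\dots,V_{t,B}$ are independent of each other and of $Y_{t-1}$. Thus

$$\sum_{j=1}^BI(Y_t;V_{t,j}\mid Y_{t-1})\le I(Y_t;V_{t,1},\dots,V_{t,B}\mid Y_{t-1})\le\Lambda .$$

Taking $a=\sigma_j$ and averaging, we obtain

$$\langle E_{P_{\sigma_j}}Z_{\sigma_j}\rangle\le16\eta.\tag{7}$$

*Step 2: deleting the gates.* Put $\epsilon=10^{-4}$. By (7), Markov's inequality and Lemma 4,

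$$\langle P_{\sigma_j}(Z_{\sigma_j}>\epsilon)\rangle\le0.016,\qquad\langle\mathrm{TV}(P_{\sigma_j},P_\emptyset)\rangle\le0.031 .\tag{8}$$

It follows that $\langle P_\emptyset(Z_{\sigma_j}>\epsilon)\rangle\le0.047$.

Call a gate $a\ge1$ *good* for a path if $Z_a\le\epsilon$ on that path. The index $\sigma_j$ is uniform, and neither $P_\emptyset$ nor the functions $Z_a$ depend on it. So the average fraction of gates which are not good is at most $0.047$, and

$$\langle P_\emptyset(\text{fewer than }g/2\text{ gates are good})\rangle\le0.094 .\tag{9}$$

*Step 3: closing all the gates.* Fix a path with at least $g/2$ good gates. A view with at most $g/4$ points misses at least $g/4$ of them. On the views which miss $G_{j,a}$, the measures $\nu_0$ and $\nu_a$ coincide. A view has more than $g/4$ points with probability at most $e\,2^{-g/4}\le e\,r^d\le e/B$. Since $0\le\phi_t\le1$,

$$\int\phi_t\,d\nu_0\le\frac4g\sum_{a\text{ good}}\int\phi_t\,d\nu_a+\frac eB .$$

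Summing over $t$ gives $Z_0\le4\epsilon+eK/B\le4\epsilon+e\eta\le5\epsilon$ on this path. By (9) and Lemma 4, applied with $P=P_\emptyset$,

$$\langle\mathrm{TV}(P_\emptyset,P_0)\rangle\le\sqrt{10\epsilon}+0.094\le0.126 .$$

With (8) and the second inequality of (6), this yields $\langle P_0(\dagger)\rangle\le\eta+0.031+0.126$. That contradicts the first inequality of (6). Hence $\eta>10^{-7}$.

*Conclusion.* We have shown that $W+(32Tgv+1)\Lambda>10^{-7}B$. If $\Lambda\le10^{-8}B$, this gives $T\ge cB/(gv\Lambda)$. Otherwise $B/(g\Lambda)\le10^8$, and the same bound follows from (5). Using (5) once more,

$$T\ge\frac cv\Big(1+\frac B{g\Lambda}\Big).$$

Finally, substitute $v\le54^d/T_0$, $B\ge(16r)^{-d}$, $g\le8d\log(1/r)$ and $\Lambda\le2(s+\log2T)$. □

To compare the two bounds, take $\delta\le1/T$ in Theorem 2, which only affects the logarithm. The Shell rule starts at most one search per iteration, so it then starts at most two searches in expectation on a function with one local minimizer. For small $r$ it satisfies conditions a and b, and Theorems 2 and 4 together give (1).

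## 5. Conclusion

Under Assumption 1, the asymptotic guarantees of MLSL and NM MLSL do not require a stored sample. One bit, besides the counter and the detected minima, gives Properties I and II. What memory buys is speed, and within the stated range of parameters formula (1) gives the rate of exchange. A rule which beats this rate must start of the order of $(16r)^{-d}$ searches on a function with a single minimum. Up to a factor $C^d$, that is the cost of starting a search blindly in every cube of side $r$.

The lower bound relies on uniform sampling and does not apply to algorithms which choose where to evaluate $f$. For minima of arbitrary shape a gap remains. In fixed dimension and with $O(\log N)$ bits, Theorem 3 uses about $N^4$ samples. The functions in Theorem 4, with $r$ as small as allowed, require about $N^2$. We do not know the correct exponent.

## Appendix A. Proofs of Lemmas 1 and 2

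Let $E$ be a component of $\{f\le t\}$, and let $y$ minimize $f$ on $E$. The component of $\{f\le f(y)\}$ containing $y$ lies in $E$. So $f$ is constant on it, and it is a minimum set. A minimum set meeting $E$ is a connected subset of $\{f\le t\}$, and therefore lies in $E$.

If there are finitely many minimum sets, it follows that $\{f\le f(A)\}$ has finitely many components. They are compact, so $A$ has positive distance from the others. This proves Lemma 1.

For Lemma 2, the projection of $E$ on some coordinate axis contains an interval of length $\lambda$. Each slice of $X$ over a point of this interval meets $E$. Within the slice, the points at distance at most $a$ from a given point have $(d-1)$-dimensional measure at least $a^{d-1}$. Integrating over the interval gives the result.

## Appendix B. Proof of Lemma 3

*Construction.* Let the centres $c_j$ be the points all of whose coordinates have the form $(8i-4)r$, with $1\le i\le\lfloor1/(8r)\rfloor$. Put $X_j=\{\|x-c_j\|<3r\}$. In $X_j$ write $x=c_j+r\rho\,\omega$, with $\rho\ge0$ and $\|\omega\|=1$.

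Put $q=Lr/(9h)$. Then $q\ge32\log(1/r)>4$, and

$$(q/2)^{d-1}\ge8d\log(1/r)\ge g .$$

We can therefore choose points $\omega_1,\dots,\omega_g$ in $\{1\}\times[-\frac12,\frac12]^{d-1}$ at mutual distances at least $2/q$. Let

$$w_a(\omega)=\max\{0,\,1-q\|\omega-\omega_a\|\},\qquad w_0=0,\qquad G_{j,a}=\{0<\rho<3,\ w_a(\omega)>0\}.$$

The directions with $w_a>0$ all lie in the face of the unit cube on which the first coordinate is 1. The gates are thus disjoint pyramids, of measure

$$v=\frac{(3r)^d(2/q)^{d-1}}d\le\frac{54^d}{T_0}.$$

Define $F_\sigma=0$ outside the cubes $X_j$. In $X_j$, with $w=w_{\sigma_j}(\omega)$, define

$$F_\sigma=\begin{cases}1+\rho\,(1-\tfrac43w),&0\le\rho\le2,\\[2pt](3-\rho)(3-\tfrac83w),&2\le\rho<3.\end{cases}$$

Finally, put

$$f_\sigma(x)=2hF_\sigma(x)+\frac h{100\,dr}\sum_{i=1}^dx^{(i)},$$

where $x^{(i)}$ are the coordinates of $x$. Property 1 is immediate.

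*Membership in $\mathcal F_L$.* The function $F_\sigma$ is continuous. As a function of $u=\rho\omega$, the direction $\omega$ has local Lipschitz constant $2/\rho$. Moreover $|\partial F_\sigma/\partial w|\le4\rho/3$ and $|\partial F_\sigma/\partial\rho|\le3$. So $F_\sigma$ is $(8q/3+3)$-Lipschitz in $u$. The linear term of $f_\sigma$ has Lipschitz constant $h/(100r)$. Hence $f_\sigma$ has Lipschitz constant at most $9qh/r=L$. Also $0\le f_\sigma\le6h+h/(100r)\le L$.

*Property 2.* A motion which lowers $F_\sigma$ at rate at least $1/3$ per unit length in $u$ strictly lowers $f_\sigma$. The following motions in $X_j$ do so:

- if $2\le\rho<3$, move radially outwards;
- if $0<\rho<2$ and $w=0$, move radially to $c_j$;
- if $0<\rho<2$ and $0<w<1$, keep $\rho$ fixed and move $\omega$ straight to $\omega_{\sigma_j}$;
- if $\sigma_j\ne0$, move outwards along the ray from $c_j$ with direction $\omega_{\sigma_j}$, on which $F_\sigma=1-\rho/3$.

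These motions lead out of $X_j$, or to $c_j$ when $\sigma_j=0$.

The union of the cubes is a product $U^d$ with $0\notin U$. A point outside it has a coordinate outside $U$. Lower all the other coordinates to zero, and then lower that one. Since $d\ge2$, this path stays outside $U^d$, and $f_\sigma$ decreases strictly along it.

Thus a strictly decreasing path leaves every point other than the origin and the $c_j$ with $\sigma_j=0$, and it ends at one of these. These points are strict local minimizers. Property 2 follows.

*Property 3.* Let $\sigma_j=0$ and $z=f_\sigma(c_j)+0.6h$. For $\rho\le1/4$ we have $f_\sigma\le f_\sigma(c_j)+h/2+h/400\le z$. For $1\le\rho\le2$ we have $f_\sigma\ge f_\sigma(c_j)+2h-h/50\ge z+h$. So $(c_j,z)$ is an $(r,h)$-well.

A path from outside $X_j$ to $c_j$ meets $\{\rho=3\}$ and later $\{\rho=2\}$. Between these two points $f_\sigma$ rises by at least $6h-h/20$, so the path is not nonincreasing.

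## Appendix C. Proof of Lemma 4

Let $P''$ be the law of the following process. It uses $p_t$ at step $t$ if the sum defining $Z$, taken up to and including step $t$, is at most $\epsilon$. Otherwise it uses $p'_t$. This choice depends only on $Y_0,\dots,Y_{t-1}$.

The laws $P$ and $P''$ give the same probability to each path with $Z\le\epsilon$. Hence $\mathrm{TV}(P,P'')\le P(Z>\epsilon)$.

Let $H_t^2$ be the squared Hellinger distance between the transitions of $P''$ and $P'$ at step $t$. On every path, $\sum_tH_t^2\le\epsilon$. The geometric mean of these two transitions is $1-H_t^2$ times a probability vector. Let $R$ be the path law whose transitions are these probability vectors. Then

$$1-H^2(P'',P')=E_R\prod_t(1-H_t^2)\ge1-\epsilon .$$

So $\mathrm{TV}(P'',P')\le\sqrt{2\epsilon}$, and the triangle inequality completes the proof.
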